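# Minimax-Optimal Variance-Aware Sparse Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a linear bandit on the unit sphere of $\mathbb R^d$ with an $s$-sparse unit parameter and total noise variance $V=\sum_{t\le T}\sigma_t^2$. For unknown variances, Dai, Wang and Du (2023) obtained regret $\tilde O((s^{2.5}+s\sqrt d)\sqrt V+s^3)$ with an inefficient algorithm. We give a polynomial-time algorithm with regret $\tilde O(\sqrt{sdV}+s)$. It needs no knowledge of $s$, $T$ or the variances, and only two moments of the noise. We also determine the logarithmic factors: for $2\le s\le d$ and $1\le V\le T$, the minimax expected regret is
$$\Theta\left(\min\left\{T,\ \sqrt{sdV}+s\sqrt{V\ln\Big(e+\frac{T}{V+s\sqrt V}\Big)}\right\}\right),$$
and our algorithm attains it. The same algorithm has expected regret $O(\sqrt{sdT})$ under unit variances and $O(s)$ without noise. A variant handles parameters of unknown norm and other curved action sets.

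## 1 Introduction

In a linear bandit, an agent repeatedly picks an action $x_t\in\mathbb R^d$ and observes $\langle x_t,\theta^*\rangle$ plus noise of variance $\sigma_t^2$. Two kinds of structure reduce the usual regret of $\tilde O(d\sqrt T)$. If $\theta^*$ has at most $s$ nonzero entries, $\tilde O(\sqrt{sdT})$ is achievable (Abbasi-Yadkori et al., 2012). If the total variance $V$ is small, $\tilde O(d\sqrt V+d)$ is achievable (Zhao et al., 2023).

Dai et al. (2023) exploited both on the unit sphere and proved the bound $\tilde O((s^{2.5}+s\sqrt d)\sqrt V+s^3)$. They left three problems open: closing the gap in $s$, proving a variance-aware lower bound, and relaxing the assumption on the action set. The following example shows why the lower bound is more than a rescaling of the classical one.

**Motivating Example (Slowly Decaying Noise).** Take $s=d$ and $V=1$, and let $T$ be large. If $\sigma_t^2\equiv1/T$, the optimal regret has order $d$ (Zhang et al., 2025). Now spread the same total variance as $\sigma_t^2\propto1/t$. Exploration becomes more informative as time passes, so the agent gains little by doing it early and must pay again at every time scale. We will show that such a schedule costs $d\sqrt{\ln T}$. With a sparse parameter, however, each nonzero coordinate has to be found only once, and it is unclear which costs recur. This leads to our question:

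> ***What is the exact order of the minimax regret in $s$, $d$, $T$ and $V$, and can an efficient algorithm that knows only $d$ attain it?***

### 1.1 Our Contributions

Throughout, write
$$T_0=s+s\sqrt V+V,\qquad \Lambda=\ln(e+T/T_0),\qquad \ell_s=\ln\ln(32d/s).$$

1. **Upper bound (Theorem 2).** An efficient algorithm has expected regret $O(\sqrt{sdV}+s\sqrt{V\Lambda}+s\ell_s)$, with a corresponding high-probability bound. Up to logarithms, this improves the leading term of Dai et al. by a factor of at least $\sqrt s$ and their additive term by $s^2$. The noise need not be Gaussian or independent.
2. **Lower bound (Theorem 4).** For $s\ge2$, every algorithm has regret $\Omega(\min\{T,\sqrt{sdV}+s\sqrt{V\Lambda}+s\})$. The two bounds agree up to absolute constants unless $s/d^3<V<1$. In that window they differ by at most $O(\ell_s)$, and we show that a $\ln\ln d$ term does occur there.
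3. **Beyond the sphere (Theorem 6).** Under symmetric noise, regret $\tilde O(\sqrt{sdV}+s\|\theta^*\|)$ is achievable without knowing $\|\theta^*\|$, on the unit sphere of any well-conditioned smooth and strongly convex norm.

### 1.2 Related Work

**Sparse Linear Bandits.** The $\tilde O(\sqrt{sdT})$ bound of Abbasi-Yadkori et al. (2012) uses knowledge of $s$. Without it, Jin et al. (2024) obtain $\tilde O(s\sqrt{dT})$. Both allow changing action sets, and neither adapts to the variances. Carpentier and Munos (2012) brought compressed sensing into the problem under a different noise model. The closest work is Dai et al. (2023), whose model we adopt, along with their idea of alternating between finding coordinates and estimating them. Their reduction pays $s\sqrt{dV}$ whichever base algorithm is used.

**Variance-Aware Linear Bandits.** The efficient algorithm SAVE of Zhao et al. (2023) has regret $\tilde O(d\sqrt V+d)$ for unknown variances. He and Gu (2025) prove a lower bound of $\Omega(d\sqrt V/\ln T)$ for each variance sequence with $V\gtrsim d^2$, using changing action sets. They also note that no such sequence-wise bound holds for a fixed action set; see Zhao et al. (2026) for simple regret in that setting with observed variances. Our lower bound is therefore a worst case over sequences with total $V$. For a constant noise level and no sparsity, Zhang et al. (2025) find the minimax regret on ellipsoids up to constants.

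**Adaptive Sparse Recovery.** Our search uses the hashing and doubly exponential position encoding of Indyk et al. (2011). We avoid logarithmic losses through geometric budgets, as in Malloy and Nowak (2014). We also use successive halving (Karnin et al., 2013), linear aggregation (Nemirovski, 2000), and median selection in a metric space (Hsu and Sabato, 2016, following Nemirovski and Yudin).

| Result | Regret | If $V=0$ | Remarks |
|---|---|---|---|
| Abbasi-Yadkori et al. (2012) | $\tilde O(\sqrt{sdT})$ | N/A | known $s$ |
| Zhao et al. (2023) | $\tilde O(d\sqrt V+d)$ | $\tilde O(d)$ | efficient |
| Dai et al. (2023) | $\tilde O((s^2+s\sqrt d)\sqrt V+s^{1.5}\sqrt T)$ | $\tilde O(s^{1.5}\sqrt T)$ | efficient, observed variances |
| Dai et al. (2023) | $\tilde O((s^{2.5}+s\sqrt d)\sqrt V+s^3)$ | $\tilde O(s^3)$ | inefficient |
| **Theorem 2** | $O(\sqrt{sdV}+s\sqrt{V\Lambda}+s\ell_s)$ | $O(s)$ | efficient, knows only $d$ |
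| **Theorem 4** | $\Omega(\sqrt{sdV}+s\sqrt{V\Lambda}+s)$ | $\Omega(s)$ | capped at $T$ |

## 2 Problem Setup

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for the standard basis vectors, $x_H$ for $x$ with the entries outside $H$ set to zero, and $\|Z\|_{L^p}=(\mathbb E|Z|^p)^{1/p}$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Put $\ell(x)=\ln\ln(32d/x)$, which is decreasing and exceeds $1$ on $(0,2d]$. Thus $\ell_s=\ell(s)$.

The unknown parameter $\theta^*\in\mathbb S^{d-1}$ has at most $s\le d$ nonzero entries. In round $t$ the agent plays $x_t\in\mathbb S^{d-1}$ and sees $r_t=\langle x_t,\theta^*\rangle+\eta_t$. Let $\mathcal F_{t-1}$ contain everything determined before $r_t$, including $x_t$ and the agent's random choices so far. We assume
$$\mathbb E[\eta_t\mid\mathcal F_{t-1}]=0,\qquad \mathbb E[\eta_t^2\mid\mathcal F_{t-1}]\le\sigma_t^2\le1,$$
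where the $\sigma_t$ are deterministic and unknown. Set $V=\sum_{t\le T}\sigma_t^2$. Independent Gaussian noise, as in Dai et al. (2023), is a special case.

**Definition 1 (Regret).** Let
$$\mathcal R_T=\sum_{t=1}^T\big(1-\langle x_t,\theta^*\rangle\big)=\frac12\sum_{t=1}^T\|x_t-\theta^*\|^2.$$
For $0\le V\le T$, let $\mathfrak R(s,d,T,V)$ be the infimum over algorithms of the supremum of $\mathbb E\mathcal R_T$ over all environments with these parameters.

## 3 Framework and Analysis

The framework maintains a unit vector $u$ and recomputes a radius $\rho\in[0,2]$ in each epoch. All subroutines have access to $u$, $\rho$ and a budget $n$. Let $\beta_j=2^{-j/8}$, let $d'$ be the least power of two that is at least $d$, and let $C_0$ be the absolute integer constant in Lemma 3. Ties are broken by fixed rules.

**Algorithm 1 (Calibrate and Refine).** The inputs are $d$ and an integer $p\ge1$. Set $L=2p-1$ and $u=e_1$. Epoch $k=0,1,\dots$ consists of the rounds $2^k\le t<2^{k+1}$ and has budget $n=\lfloor 2^k/((C_0+2)L)\rfloor$. Every round not used below plays $u$. If $n\ge1$:

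1. *Calibrate.* Play $u$ in $L$ consecutive windows of $n$ rounds, with average feedback $\bar r_1,\dots,\bar r_L$. Let $Z$ be the median of the numbers $2(1-\bar r_l)$, and set $\rho^2=\min\{4,\max\{0,2Z\}\}$. If $\rho=0$, skip the remaining steps.
2. *Refine.* In each of the next $L$ windows of $C_0n$ rounds, call REFINE once. Let $w_1,\dots,w_L$ be the outputs.
3. *Select.* Let $w$ be the output whose median distance to $w_1,\dots,w_L$ is smallest. Put $\bar w=w/\|w\|$, or $\bar w=u$ if $w=0$.
4. *Update.* At the end of the epoch, replace $u$ by $\bar w$ if $\|\bar w-u\|\le2\rho$.

**Algorithm 2 (The REFINE Subroutine).**

1. Let $H\subseteq[d]$ be a smallest set with $\|u_{H^c}\|\le\rho$. If $|H|>n$, return $u$. For $i\in[d']$, put $f_i=e_i$ if $i\in[d]\setminus H$, and $f_i=0$ otherwise.
2. Run LOCATE in each of its two modes. Let $B_0\subseteq[d']$ be a smallest set that contains both outputs and whose size is a power of two.
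3. For $j=0,\dots,\log_2|B_0|$, obtain $Y^j=\mathrm{MEASURE}((f_i)_{i\in B_j};\beta_jn)$ and put $y^j=\sum_{i\in B_j}Y_i^jf_i$. If $|B_j|>1$, let $B_{j+1}$ be the half of $B_j$ with the largest $|Y_i^j|$.
4. Put $\hat v=\mathrm{PROJECT}(\operatorname{span}\{y^j\}_j)$.
5. Return $\mathrm{PROJECT}(\operatorname{span}(\{\hat v\}\cup\{e_i:i\in H\}))$.

**Algorithm 3 (Measurement Subroutines).**

*MEASURE$(z_1,\dots,z_M;N)$, for $\|z_i\|\le1$.* Put $R=\lceil N/M\rceil$ and process the indices in uniformly random order. For index $i$, let $\alpha_\pm=\|u\pm\rho z_i/4\|$. Play each of the two actions $(u\pm\rho z_i/4)/\alpha_\pm$ for $R$ rounds, with average feedback $\bar r_\pm$. Return the numbers
$$Y_i=2(\alpha_+\bar r_+-\alpha_-\bar r_-)/\rho.$$

*PROJECT$(W)$.* Choose an orthonormal basis $(b_i)$ depending only on the subspace $W$. Return $\sum_iY_ib_i$, where $Y=\mathrm{MEASURE}((b_i);n)$. If $W=\{0\}$, return $0$.

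*LOCATE.* Put $\ell^\circ=\ell$ in the *gradual* mode and $\ell^\circ\equiv1$ in the *one-shot* mode. Let $m\le d'$ be the largest power of two with $m\ell^\circ(m)\le n$, and return $\varnothing$ if there is none. Partition $[d']$ uniformly at random into $m$ buckets of size $D=d'/m$. Put $a_0=0$ and
$$a_{j+1}=\begin{cases}\min\{\log_2D,\ \lfloor5a_j/4\rfloor+1\}&\text{(gradual)},\\ \log_2D&\text{(one-shot)}.\end{cases}$$
For $j=0,1,\dots$, as long as the bucket size $D_j=2^{-a_j}D$ exceeds $1$:

1. Split every bucket $B$ into $q_j=2^{a_{j+1}-a_j}$ equal parts, labelled $0,\dots,q_j-1$. Form
$$z_B=D_j^{-1/2}\sum_{i\in B}f_i,\qquad z'_B=D_j^{-1/2}\sum_{i\in B}\frac{\mathrm{label}(i)}{q_j}f_i.$$
2. Measure all $2m$ vectors in one call with $N=\beta_jn$, obtaining $Y_B,Y'_B$.
3. Replace each $B$ by the part whose label $b$ minimizes $|Y'_B-bY_B/q_j|$.

Return the $m$ remaining indices.

These procedures need only sorting and linear algebra, so each round takes $\mathrm{poly}(d,p)$ arithmetic operations.

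### 3.1 Main Difficulties and Technical Overview

The first difficulty is choosing how much to explore when $s$ and $V$ are unknown. We explore at a radius comparable to the current error $\|u-\theta^*\|$, so exploring costs only a constant times as much as playing $u$. This error can be estimated directly, because $\|u-\theta^*\|^2=2(1-\langle u,\theta^*\rangle)$. Each epoch measures it afresh and can repair earlier mistakes, so no union bound over epochs is needed.

The second difficulty is avoiding an extra factor $\sqrt s$ in the search for coordinates. LOCATE finds a coordinate with high constant probability once it exceeds a noise threshold that involves neither $s$ nor a logarithm. Its output also contains many zero coordinates, and we have no noise level against which to threshold them. Halving produces $O(\log 2d)$ estimates, one of which has the right support size. Projecting onto their span competes with that estimate at a cost proportional to $\log^2(2d)$, which the search cost of order $d$ absorbs.

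The third difficulty is paying for each coordinate's discovery only once. The large coordinates are kept in $H$ and estimated directly. Moreover, the final projection treats the entire search result as a single direction, so an unsuccessful search adds only one dimension to the estimation problem. This is why $\sqrt\Lambda$ multiplies $s$ and not $\sqrt{sd}$.

### 3.2 Analysis of the Framework

**Theorem 2 (Regret of Algorithm 1).** *For every integer $p\ge1$ and every $T$,*
$$\|\mathcal R_T\|_{L^p}\le C\left(\sqrt{psdV}+s\sqrt{pV\Lambda}+ps\ell_s\right).$$
*If $V\le s/d^3$, then $\ell_s$ may be replaced by $1$. If $\sigma_t$ is constant in $t$, then $\Lambda$ may be replaced by $1$.*

**Remark.** Taking $p=1$ bounds the expected regret. Taking $p=\lceil\ln(1/\delta)\rceil$ and applying Markov's inequality gives, with probability at least $1-\delta$,
$$\mathcal R_T\le C\left(\sqrt{s(d+s\Lambda)V\ln(e/\delta)}+s\ell_s\ln(e/\delta)\right).$$

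The main ingredient is a guarantee for one call of REFINE. Define the mass of the small coordinates by
$$\phi(\tau)=\sum_i(\theta_i^*)^2\,\mathbb 1[(\theta_i^*)^2\le\tau].$$

**Lemma 3 (Single-Call Error).** *REFINE always uses at most $C_0n$ rounds. Suppose that $\rho>0$, $\|u-\theta^*\|\le\rho$ and $n\ge s$. Let $U$ be the sum of $\sigma_t^2$ over the call's window. For every $\tau>0$ and either pair $(\gamma,\Gamma)\in\{(\ell_s,d),(1,d^3)\}$, the output $w$ satisfies, conditionally on the past,*
$$\mathbb E\|w-\theta^*\|^2\le C\left(\frac{s\gamma}{n}\rho^2+\phi(\tau)+\frac U{n^2}\Big(\frac\Gamma\tau+\frac{s^2}{\rho^2}\Big)\right).$$

*Proof Sketch of Theorem 2.* Take $p=1$. Let $V_k$ be the total variance of epoch $k$, and let $A_k$ be $2^k$ times the mean squared error at its start. Once $2^k\ge Cs\ell_s$, Lemma 3 with $\tau=\lambda2^{-k}$ gives
$$A_{k+1}\le\tfrac12A_k+C\left(2^k\phi(\lambda2^{-k})+dV_k/\lambda+s\sqrt{V_k}\right).$$
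Each coordinate contributes a geometric series to $\sum_k2^k\phi(\lambda2^{-k})$, so this sum is at most $2s\lambda$. Balancing it against $dV/\lambda$ gives $\sqrt{sdV}$, and the last term gives $s\sqrt{V\Lambda}$. Full proofs are in Appendix B.

## 4 Optimality and Extensions of the Framework

### 4.1 Variance-Aware Lower Bounds

**Theorem 4 (Lower Bound).** *For $2\le s\le d$ and $0\le V\le T$,*
$$\mathfrak R(s,d,T,V)\ge c\min\left\{T,\ \sqrt{sdV}+s\sqrt{V\Lambda}+s\right\}.$$
*If $V\ge1/d$, then also $\mathfrak R(s,d,T,V)\ge c\min\{T,\ln\ln d\}$. Both bounds hold for independent Gaussian noise, even if the agent knows $s$, $T$ and all variances.*

The term $\sqrt{sdV}$ comes from an unknown support under constant variances. The term $s\sqrt{V\Lambda}$ comes from a known support under the schedule $\sigma_t^2\propto1/(t+T_0)$. The proof is in Appendix C.

**Corollary 5 (Minimax Regret).** *Let $2\le s\le d$ and $V\le T$. If $V\ge\min\{1,s\ell_s^2/d\}$ or $V\le s/d^3$, then*
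$$\mathfrak R(s,d,T,V)=\Theta\left(\min\left\{T,\ \sqrt{sdV}+s\sqrt{V\Lambda}+s\right\}\right),$$
*and Algorithm 1 with $p=1$ attains this rate.*

*Proof.* In the first case $s\ell_s\le C\sqrt{sdV}$, because $\ell_s\le C\sqrt{d/s}$. In the second case Theorem 2 holds without $\ell_s$. Combine Theorems 2 and 4 with $\mathcal R_T\le2T$. ∎

For $V\ge1$ this is the formula in the abstract. Taking $s=d$ shows that the rate $\tilde O(d\sqrt V+d)$ for ordinary linear bandits must contain a factor $\sqrt{\ln T}$, even on a fixed action set.

### 4.2 Unknown Norms and Curved Action Sets

Let $\mathsf N$ be a norm such that $F=\mathsf N^2/2$ is differentiable and
$$\frac{\|y-x\|^2}{2\kappa}\le F(y)-F(x)-\langle\nabla F(x),y-x\rangle\le\frac{\|y-x\|^2}2\qquad\text{for all }x,y.\tag{1}$$
The action set is now $\mathcal X=\{x:\mathsf N(x)=1\}$, and regret is measured against its best action. Centered ellipsoids with semi-axes in $[1,\sqrt\kappa]$ are examples.

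**Theorem 6.** *Let $\theta^*$ be any $s$-sparse vector. Suppose that the $\eta_t$ are symmetric, mutually independent, and independent of the agent's randomness. Given $T$ and $\delta\in(0,1)$, put $p=\lceil C\ln(\log_2(2T)/\delta)\rceil$. There is an algorithm that does not know $s$, $\|\theta^*\|$ or the variances and that satisfies, with probability at least $1-\delta$,*
$$\mathcal R_T\le C\kappa^{5/2}\left(\sqrt{psdV}+(s+\sqrt d)\sqrt{pV\ln(2T)}+p\|\theta^*\|s\ell_s\right).$$
*It runs in polynomial time given evaluation of $\mathsf N$ and linear maximization over $\mathcal X$.*

The algorithm replaces calibration by a sign test that decides whether $\rho$ can be halved. Appendix D gives the construction and proof.

## 5 Conclusion

On the sphere, finding the support of a sparse parameter costs $\sqrt{sdV}$ in regret, and estimating its values costs $s\sqrt{V\Lambda}$. One efficient algorithm attains both costs without prior information. We have not determined the exact additive term for $s/d^3<V<\min\{1,s\ell_s^2/d\}$, where our bounds may differ by $O(\ell_s)$. Our analysis also requires the variance bounds to be fixed in advance, as they are for the independent noise of Dai et al. (2023).

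# Supplementary Materials

We abbreviate $\theta=\theta^*$.

## A Measurements and Medians

We repeatedly use the following consequence of the triangle inequality, valid in any norm:
$$\big\|y/\|y\|-x\big\|\le2\|y-x\|\qquad\text{if }\|x\|=1,\ y\ne0.\tag{2}$$

**Lemma 7 (Measurement Error).** *MEASURE uses at most $2(N+M)$ rounds, and its actions lie within $\rho/2$ of $u$. Let $U$ bound the sum of $\sigma_t^2$ over these rounds. Then $Y_i=\langle z_i,\theta\rangle+\xi_i$, where, conditionally on the past,*
$$\mathbb E\xi_i=0,\qquad\mathbb E\xi_i^2\le\frac{9MU}{\rho^2N^2}.$$

*Proof.* The number of rounds is $2RM\le2(N+M)$, and the distance bound follows from (2). Since $\rho\le2$, we have $\alpha_\pm\in[1/2,3/2]$. Given the random order, $\xi_i$ is a linear combination of the noises in a segment of $2R$ rounds, with fixed coefficients of magnitude at most $3/(\rho R)$. These noises are martingale differences, and the segment is uniform among $M$ disjoint segments. Hence $\mathbb E\xi_i^2\le9U/(\rho^2R^2M)$. Finally, $R\ge N/M$. ∎

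**Lemma 8 (Medians).** *Let $L=2p-1$.*

*(a) Let $X_1,\dots,X_L\ge0$ be adapted to $(\mathcal G_l)$, with $\mathbb E[X_l\mid\mathcal G_{l-1}]\le m_l$ for $\mathcal G_0$-measurable $m_l$. Then*
$$\mathbb E[(\operatorname{med}_lX_l)^p\mid\mathcal G_0]^{1/p}\le\frac ep\sum_lm_l.$$

*(b) Step 3 of Algorithm 1 gives $\|\bar w-\theta\|\le6\operatorname{med}_l\|w_l-\theta\|$.*

*Proof.* (a) At least $p$ of the variables are no smaller than the median, so
$$(\operatorname{med}_lX_l)^p\le\sum_{|I|=p}\prod_{l\in I}X_l.$$
By successive conditioning, the right side has conditional expectation at most $\sum_{|I|=p}\prod_{l\in I}m_l\le(\sum_lm_l)^p/p!$. Now use $p!\ge(p/e)^p$.

(b) Let $r=\operatorname{med}_l\|w_l-\theta\|$. At least $p$ outputs lie within $r$ of $\theta$, and each of them has median distance at most $2r$ to the outputs. Thus at least $p$ outputs lie within $2r$ of $w$. Two subsets of $[L]$ of size $p$ intersect, so $\|w-\theta\|\le3r$. Apply (2). If $w=0$, use $\|\bar w-\theta\|\le2=2\|w-\theta\|$ instead. ∎

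## B Omitted Proofs in Section 3.2 (Analysis of the Framework)

In B.1 and B.2 we condition on the start of a call of REFINE. Put $\nu=9U/(\rho^2n^2)$ and $v=\theta_{H^c}$, with $v_i=0$ for $d<i\le d'$. Thus $v_i=\langle f_i,\theta\rangle$. By Lemma 7, a measurement of $M$ vectors with $N=\beta n$ has, conditionally on its own start,
$$\mathbb E\xi_i^2\le M\nu/\beta^2.\tag{3}$$
In particular, PROJECT$(W)$ returns a point of $W$ whose mean squared distance from the orthogonal projection $P_W\theta$ is at most $(\dim W)^2\nu$.

### B.1 Locating Coordinates

**Lemma 9.** *For either pair $(\gamma,\Gamma)$ in Lemma 3 and every $i$ with $v_i\ne0$,*
$$\Pr\{i\notin B_0\}\le\frac{2s\gamma}n+\frac{C\Gamma\nu}{v_i^2}.$$

*Proof.* Use the gradual mode for $(\ell_s,d)$ and the one-shot mode for $(1,d^3)$, so that $\gamma=\ell^\circ(s)$. Put $x=n/(2\gamma)$. We may assume $x\ge s$, since otherwise the claimed bound exceeds $1$.

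*Collisions.* Let $m'$ be the minimum of $d'$ and the least power of two that is at least $x$. Then $s\le m'\le2x$, so $m'\ell^\circ(m')\le n$. Therefore $m$ exists, and either $m=d'$ or $m\ge x$. In the first case the buckets are singletons. In the second, the bucket of $i$ contains another nonzero entry of $v$ with probability at most
$$\frac{(s-1)(D-1)}{d'-1}\le\frac sm\le\frac{2s\gamma}n.$$

*Decoding.* Suppose that $i$ has no collision and is still in its bucket $B$ at stage $j$. Let $b$ be its label and $a=v_i/\sqrt{D_j}$. Then $Y_B=a+\xi$ and $Y'_B=ab/q_j+\xi'$. The decoding objective is at most $|\xi|+|\xi'|$ at $b$, and at least $|a|/q_j-|\xi|-|\xi'|$ at every other label. Losing $i$ therefore requires
$$v_i^2\le8q_j^2D_j(\xi^2+\xi'^2).$$
By (3) with $M=2m$ and Markov's inequality, this has probability at most
$$32\,q_j^2\,2^{-a_j}\,2^{j/4}\,d'\nu/v_i^2.$$
In the gradual mode, $q_j\le2^{1+a_j/4}$ and $a_j\ge j$ at every executed stage. The probability is then at most $128\cdot2^{-j/4}d'\nu/v_i^2$, which sums to $Cd\nu/v_i^2$. In the one-shot mode there is at most one stage, with $q_0\le d'$, giving $Cd^3\nu/v_i^2$. ∎

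### B.2 Proof of Lemma 3

*Number of rounds.* We use Lemma 7 and $\sum_j\beta_j<13$. In the gradual mode, $a_1=1$ if any stage is executed, and $a_j$ then grows by a factor of at least $5/4$ until it reaches $\log_2D$. There are thus $J\le C\ell(m)$ stages, using at most $26n+4mJ\le Cn$ rounds. The one-shot mode uses at most $6n$ rounds. Each mode returns at most $n$ indices, so $|B_0|\le4n$, and halving uses at most $26n+4|B_0|$ rounds. The two projections have dimensions at most $4n$ and $n+1$. The total is at most $C_0n$ for an absolute integer $C_0$.

*The set $H$.* The restriction of $u$ to the complement of $\operatorname{supp}\theta$ has norm at most $\|u-\theta\|\le\rho$. Hence $|H|\le s\le n$, and the call does not stop at step 1. Moreover,
$$\|v\|\le\|u_{H^c}\|+\|u-\theta\|\le2\rho.$$
Let $G=\{i:v_i^2>\tau\}$ and $g=|G|$. Then
$$\|v_{G^c}\|^2\le\phi(\tau),\qquad g\nu\le\frac{4\rho^2\nu}\tau=\frac{36U}{n^2\tau}.\tag{4}$$

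*The final projection.* The subspace in step 5 contains $\theta_H+\mathbb R\hat v$. By Pythagoras,
$$\mathbb E\|w-\theta\|^2\le\mathbb E\operatorname{dist}(v,\mathbb R\hat v)^2+(s+1)^2\nu.\tag{5}$$
If $g=0$, the squared distance is at most $\|v\|^2\le\phi(\tau)$ and we are done. Assume $g\ge1$. It suffices to bound $\mathbb E\|\hat v-v\|^2$.

*Locating.* Lemma 9 gives
$$\mathbb E\|v_{G\setminus B_0}\|^2\le8s\gamma\rho^2/n+Cg\Gamma\nu.\tag{6}$$

*Halving.* Condition on the end of step 2, which fixes all the sizes $|B_j|$. Write $Y_i^j=v_i+\xi_i^j$. By (3), these errors have conditional second moments at most
$$\nu_j:=|B_j|\nu/\beta_j^2\le2d\nu\,2^{-3j/4}.$$
Let $j^*$ be the first $j$ with $|B_j|<4g$. For $j<j^*$, at least $|B_j|/2-g\ge|B_j|/4$ of the retained indices lie outside $G$. Every discarded index $i$ therefore satisfies
$$(Y_i^j)^2\le Q_j:=\frac4{|B_j|}\sum_{i'\in B_j\setminus G}(Y_{i'}^j)^2,\qquad\text{where}\quad\mathbb EQ_j\le\frac{8\phi(\tau)}{|B_j|}+8\nu_j.$$
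Since $v_i^2\le2(Y_i^j)^2+2(\xi_i^j)^2$,
$$\mathbb E\|v_{G\cap(B_j\setminus B_{j+1})}\|^2\le2g\,\mathbb EQ_j+2g\nu_j\le\frac{16g\,\phi(\tau)}{|B_j|}+18g\nu_j.$$
We have $\sum_{j<j^*}g/|B_j|\le1/2$, so these losses total at most $8\phi(\tau)+Cgd\nu$. Also,
$$\|y^{j^*}-v\|^2\le\sum_{i\in B_{j^*}}(\xi_i^{j^*})^2+\|v_{G\setminus B_{j^*}}\|^2+\phi(\tau),$$
and the first sum has expectation at most $4g\nu_{j^*}\le8gd\nu$. Together with (6) and $d\le\Gamma$, this yields
$$\mathbb E\|y^{j^*}-v\|^2\le C\left(s\gamma\rho^2/n+\phi(\tau)+g\Gamma\nu\right).\tag{7}$$

*Aggregation.* The subspace $W$ in step 4 is supported on $H^c$, so $P_W\theta=P_Wv$. It contains $y^{j^*}$ and has dimension at most $1+\log_2d'$. Thus
$$\mathbb E\|\hat v-v\|^2\le\mathbb E\|y^{j^*}-v\|^2+(1+\log_2d')^2\nu.$$
The last term is at most $Cd\nu\le Cg\Gamma\nu$. Combining this with (4), (5) and (7) proves the lemma. ∎

### B.3 Proof of Theorem 2

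Set $\eta_t=\sigma_t=0$ for $t>T$. This does not affect $\mathcal R_T$ and lets us complete the last epoch. Let $V_k$ be the sum of $\sigma_t^2$ over epoch $k$, and let $\Delta_k=\|u-\theta\|$ at its start. All sums over epochs are restricted to $2^k\le T$.

Fix either pair $(\gamma,\Gamma)$ and a large absolute constant $K\ge1$, chosen below. Let $k_0$ be the least $k$ with
$$2^k\ge4(C_0+2)Kps\gamma+s\sqrt V.$$
For $k\ge k_0$ we have $n\ge Ks\gamma$ and $n\ge c2^k/p$. Fix such an epoch and put $\omega=s\sqrt{V_k/p}\,/n$.

*Calibration.* Let $\zeta=|Z-\Delta_k^2|$. The error $2(1-\bar r_l)-\Delta_k^2$ has conditional second moment at most $4U_l/n^2$, where $U_l$ is the total variance of its window. Also, $\zeta^2$ is at most the median of the squared errors. Lemma 8(a) gives
$$\|\zeta\|_{L^p}\le\|\zeta^2\|_{L^p}^{1/2}\le2\sqrt{eV_k/p}\,/n\le4\omega.\tag{8}$$
We always have $\rho^2\le2\Delta_k^2+2\zeta$. Every action of the epoch is within $\rho/2$ of $u$, so
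$$\text{the regret of epoch }k\text{ is at most }2^k\left(\Delta_k^2+\rho^2/4\right)\le2^k\left(\tfrac32\Delta_k^2+\tfrac12\zeta\right).\tag{9}$$

*Contraction.* Let $\mathcal E=\{\Delta_k^2>2\zeta+\omega\}$, an event determined at the end of calibration. The update rule ensures $\Delta_{k+1}\le\Delta_k+2\rho$. On $\mathcal E^c$ this gives
$$\Delta_{k+1}^2\le18\Delta_k^2+16\zeta\le52\zeta+18\omega.\tag{10}$$

On $\mathcal E$ we have $0<\Delta_k^2\le\rho^2\le3\Delta_k^2$, so Lemma 3 applies to every call. If $\bar w$ is rejected, then $\|\bar w-\theta\|>2\rho-\Delta_k\ge\Delta_k$. Hence $\Delta_{k+1}\le\|\bar w-\theta\|$ whether or not $\bar w$ is accepted. The windows of the calls are disjoint, so Lemmas 3 and 8 give, on $\mathcal E$ and conditionally on the end of calibration,
$$\big\|\,\|\bar w-\theta\|^2\big\|_{L^p}\le C\left(\frac{s\gamma}n\rho^2+\phi(\tau)+\frac{\Gamma V_k}{pn^2\tau}+\frac{\omega^2}{\rho^2}\right).\tag{11}$$
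On $\mathcal E$ we have $\omega^2/\rho^2\le\omega$. The first term is at most $3C\Delta_k^2/K$, and we choose $K$ to make it at most $\Delta_k^2/4$. Minkowski's inequality, with (8) and (10), now gives the unconditional bound
$$\|\Delta_{k+1}^2\|_{L^p}\le\frac14\|\Delta_k^2\|_{L^p}+C\left(\phi(\tau)+\frac{\Gamma V_k}{pn^2\tau}+\omega\right).$$

*Summation.* Fix $\lambda>0$, take $\tau=\lambda2^{-k}$, and set
$$A_k=2^k\|\Delta_k^2\|_{L^p},\qquad b_k=2^k\phi(\lambda2^{-k})+\frac{p\Gamma V_k}\lambda+s\sqrt{pV_k}.\tag{12}$$
Then $A_{k+1}\le A_k/2+Cb_k$ for $k\ge k_0$, and $A_{k_0}\le4\cdot2^{k_0}$. The epochs before $k_0$ cost at most $2\cdot2^{k_0}$. By (8) and (9),
$$\|\mathcal R_T\|_{L^p}\le C\Big(2^{k_0}+\sum_{k\ge k_0}b_k\Big).$$
Exchanging the order of summation,
$$\sum_k2^k\phi(\lambda2^{-k})=\sum_{i:\theta_i\ne0}\ \sum_{k:\,2^k\theta_i^2\le\lambda}2^k\theta_i^2\le2s\lambda.\tag{13}$$
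Choose $\lambda=\sqrt{p\Gamma V/s}$, or let $\lambda\downarrow0$ if $V=0$. Since $2^{k_0}\le C(ps\gamma+s\sqrt V)$ and $s\le\Gamma$,
$$\|\mathcal R_T\|_{L^p}\le C\Big(ps\gamma+\sqrt{ps\Gamma V}+s\sqrt p\sum_{k\ge k_0}\sqrt{V_k}\Big).\tag{14}$$

Because $V_k\le2^k$, the epochs with $2^k\le V$ contribute at most $4\sqrt V$ to the last sum. The others satisfy $T_0/2\le2^k\le T$. There are at most $C\Lambda$ of them, so they contribute at most $C\sqrt{V\Lambda}$ by Cauchy–Schwarz.

The pair $(\ell_s,d)$ now gives the main bound. If $V\le s/d^3$, use the pair $(1,d^3)$ and note that $\sqrt{psd^3V}\le ps$. If $\sigma_t\equiv\sigma$, the last sum in (14) is at most $4\sigma\sqrt T=4\sqrt V$. ∎

## C Omitted Proof in Section 4.1 (Lower Bounds)

We prove one bound for each term of Theorem 4. Their maximum gives the theorem. Noise of total variance less than $V$ is admissible, since the $\sigma_t^2$ are only upper bounds. Let $h=s-1\ge s/2$. In C.1 and C.2 we may assume $V>0$.

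### C.1 The Cost of Finding the Support

We combine the multi-task and stopping arguments of Lattimore and Szepesvári (2020, Chapter 24). Use Gaussian noise of constant variance $\sigma^2=V/T$. Choose $h$ disjoint groups in $[d-1]$, each of size $D=\lfloor(d-1)/h\rfloor$. Put
$$\epsilon^2=\min\Big\{\frac1h,\ \frac\sigma4\sqrt{\frac DT}\Big\},\qquad\theta=\sqrt{1-h\epsilon^2}\,e_d+\epsilon\sum_{j=1}^hz_j,$$
where the $z_j$ are independent and uniform among the $2D$ signed basis vectors of group $j$. Let $x_t^j$ be the restriction of $x_t$ to that group. Then
$$\mathcal R_T\ge\frac12\sum_j\sum_t\|x_t^j-\epsilon z_j\|^2.$$

Fix $j$, the vectors of the other groups, and the agent's random seed. Stop the interaction just before any action that would make $\sum_t\|x_t^j\|^2$ exceed $4T\epsilon^2$. Let $P_z$ be the law of the stopped transcript when $z_j=z$. Let $P_0$ be its law when the term $\epsilon z_j$ is deleted from $\theta$; this auxiliary parameter need not have unit norm. The chain rule gives
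$$\frac1{2D}\sum_z\mathrm{KL}(P_0\|P_z)=\frac{\epsilon^2}{2\sigma^2D}\,\mathbb E_0\sum_{t\text{ played}}\|x_t^j\|^2\le\frac{2T\epsilon^4}{\sigma^2D}\le\frac18.$$

Let $E_z$ be the event that all $T$ rounds are completed and $\sum_t\|x_t^j-\epsilon z\|^2<T\epsilon^2/2$. This inequality implies $\sum_t\|x_t^j\|^2<4T\epsilon^2$, so its probability in the unstopped interaction equals $P_z(E_z)$. Distinct values of $z$ are at distance at least $\sqrt2$, so the events $E_z$ are disjoint. By Pinsker's and Jensen's inequalities,
$$\frac1{2D}\sum_zP_z(E_z)\le\frac1{2D}+\frac14\le\frac34.$$
Summing over the groups and using $h^2D\ge sd/8$,
$$\mathbb E\mathcal R_T\ge\frac{hT\epsilon^2}{16}=\frac1{16}\min\Big\{T,\frac h4\sqrt{DV}\Big\}\ge c\min\{T,\sqrt{sdV}\}.$$

### C.2 The Cost of Decaying Noise

We use the van Trees argument (Gill and Levit, 1995). Bounding the collected information by the regret goes back to Rusmevichientong and Tsitsiklis (2010); see also Güçlü and Bose (2024). Here we apply the bound in every round under a decaying variance schedule.

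Let $A=\sum_{t\le T}(t+T_0)^{-1}$. Then $A\ge\ln(1+T/(2T_0))$, so $\Lambda\le1+A$. If $A<1$, then $s\sqrt{V\Lambda}\le\sqrt{2sdV}$ and C.1 suffices. Assume $A\ge1$ and use Gaussian noise with
$$\sigma_t^2=\frac V{A(t+T_0)}.$$
These variances are at most $1$ and sum to $V$.

Put $a=(2h)^{-1/2}$. Draw $\varphi\in[-a,a]^h$ with independent coordinates of density $a^{-1}\cos^2(\pi x/(2a))$. Each coordinate has Fisher information $\pi^2/a^2=2\pi^2h$. Set
$$\theta=\big(\varphi,\sqrt{1-\|\varphi\|^2},0,\dots,0\big),$$
so that $\theta_s^2\ge1/2$. Write $x'$ for the first $h$ coordinates of $x$. Then
$$\nabla_\varphi\langle x,\theta\rangle=(x'-\varphi)-(x_s-\theta_s)\varphi/\theta_s.$$
By Cauchy–Schwarz, this gradient has squared norm at most $2\|x-\theta\|^2$.

Fix the agent's seed and put $y_t=\mathbb E\|x_t-\theta\|^2$. Let $S_t$ be the gradient in $\varphi$ of the logarithm of the joint density of $(\varphi,r_1,\dots,r_{t-1})$. It equals the score of the prior plus $\sum_{j<t}\sigma_j^{-2}\eta_j\nabla_\varphi\langle x_j,\theta\rangle$. These terms are orthogonal in $L^2$, so
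$$\mathbb E\|S_t\|^2\le Q_t:=2\pi^2h^2+2\sum_{j<t}y_j/\sigma_j^2.$$
The prior vanishes on the boundary, so integration by parts gives $\mathbb E\langle x_t'-\varphi,S_t\rangle=h$. Hence $h^2\le y_tQ_t$.

Let $Y=\sum_ty_t=2\mathbb E\mathcal R_T$. Using Cauchy–Schwarz and $\sum_{t>j}(t+T_0)^{-2}\le(j+T_0)^{-1}$,
$$h^2A^2\le\Big(\sum_t\frac{\sqrt{y_tQ_t}}{t+T_0}\Big)^2\le Y\sum_t\frac{Q_t}{(t+T_0)^2}\le Y\Big(\frac{2\pi^2h^2}{T_0}+\frac{2AY}V\Big).$$
Therefore $Y\ge\min\{T_0A^2/(4\pi^2),\ h\sqrt{VA}/2\}$. Since $T_0\ge s\sqrt V$ and $A\ge\max\{1,\Lambda/2\}$, we obtain $\mathbb E\mathcal R_T\ge cs\sqrt{V\Lambda}$.

### C.3 The Additive Terms

*The term $s$.* Zhang et al. (2025) prove a similar bound without fixing the norm. Use zero noise and draw $\theta$ uniformly from the unit sphere of the first $s$ coordinates. Construct orthonormal vectors $b_1,b_2,\dots\in\mathbb R^s$ sequentially, so that the restriction of $x_j$ to these coordinates lies in $\operatorname{span}(b_1,\dots,b_j)$. The numbers $\langle b_j,\theta\rangle$ determine the feedback.

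By induction, given the first $t-1$ of these numbers, the component of $\theta$ orthogonal to $b_1,\dots,b_{t-1}$ is rotationally symmetric in that orthogonal complement. It follows that this component has conditional mean zero and that $\mathbb E\langle b_j,\theta\rangle^2=1/s$ for each $j$. Thus $\mathbb E\langle x_t,\theta\rangle\le\sqrt{(t-1)/s}$. Every round $t\le1+s/2$ costs at least $1-1/\sqrt2$ in expectation, which gives $\mathbb E\mathcal R_T\ge c\min\{T,s\}$.

*The term $\ln\ln d$.* We adapt the information-growth argument of Price and Woodruff (2013) to measurement noise. We may assume that $d$ is large, since the previous bound covers bounded $d$. Let $\theta=e_I$ with $I$ uniform on $[d]$, and put $n=\min\{T,\lfloor\frac12\log_2\ln d\rfloor\}$. Use Gaussian noise of variance $\sigma^2=1/(dn)$ in the first $n$ rounds and no noise afterwards. The total variance is $1/d\le V$.

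Fix the agent's seed, and let $K_t$ be the mutual information between $I$ and $(r_1,\dots,r_t)$. The Donsker–Varadhan inequality states that $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\ln\mathbb E_Qe^f$. Applied to the posterior and the uniform distribution, it gives, for every function $f$ determined by $r_1,\dots,r_{t-1}$,
$$\mathbb Ef(I)\le K_{t-1}+\mathbb E\ln\Big(\frac1d\sum_ie^{f(i)}\Big).\tag{15}$$

Let $Q$ be the centered Cauchy law of scale $\sigma$. By Jensen's inequality,
$$\mathrm{KL}(\mathcal N(m,\sigma^2)\|Q)\le\ln\frac\pi{\sqrt{2\pi e}}+\ln(2+m^2/\sigma^2)\le\ln(2+m^2/\sigma^2).$$
Mutual information is at most the average divergence to any fixed law. Using (15) and $\|x_t\|=1$,
$$K_t-K_{t-1}\le\mathbb E\ln(2+dn\,x_{t,I}^2)\le K_{t-1}+\ln(2+n).$$
Hence $K_t\le2^t\ln(2+n)\le\sqrt{\ln d}\,\ln(2+n)$ for $t\le n$.

Apply (15) once more with $f(i)=x_{t,i}^2\ln d$. Since $d^y\le1+dy$ on $[0,1]$,
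$$\mathbb Ex_{t,I}^2\le\frac{K_{t-1}+\ln2}{\ln d}\le\frac14$$
for large $d$. Each of the first $n$ rounds therefore has expected regret at least $1/2$. ∎

## D Omitted Proof in Section 4.2 (Unknown Norms and Curved Action Sets)

### D.1 Geometry

Taking $x=0$ in (1) gives $\|y\|/\sqrt\kappa\le\mathsf N(y)\le\|y\|$. For a Euclidean unit vector $u$, let $x(u)$ maximize $\langle\cdot,u\rangle$ on $\mathcal X$. The maximum $h(u)$ lies in $[1,\sqrt\kappa]$. The Lagrange condition and the identity $\langle\nabla F(x),x\rangle=2F(x)$ give $\nabla F(x(u))=u/h(u)$. So (1) implies, for $x\in\mathcal X$,
$$\frac1{2\kappa}\|x-x(u)\|^2\le\langle x(u)-x,u\rangle\le\frac{\sqrt\kappa}2\|x-x(u)\|^2.\tag{16}$$
Adding the left inequalities for two directions gives $\|x(u)-x(u')\|\le\kappa\|u-u'\|$.

Modify MEASURE to play $(x(u)\pm\rho z_i/4)/\alpha_\pm$, where $\alpha_\pm=\mathsf N(x(u)\pm\rho z_i/4)\in[1/2,3/2]$. Unused rounds play $x(u)$. The error bound of Lemma 7 is unchanged, and so is Lemma 3. By (2) in the norm $\mathsf N$, each action is within Euclidean distance $\sqrt\kappa\rho/2$ of $x(u)$. If $\|u-\theta/\|\theta\|\|\le\rho$, the action is therefore within $3\kappa\rho/2$ of the optimal one. By (16), its regret is at most
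$$2\kappa^{5/2}\|\theta\|\rho^2.\tag{17}$$

### D.2 The Algorithm

Keep the epochs and budgets of Algorithm 1, and start from $(u,\rho)=(e_1,2)$. The radius is now carried from one epoch to the next. In an epoch with $n\ge1$, run steps 2 and 3 of Algorithm 1 to obtain $\bar w$. Then perform $L$ tests of $2n$ rounds each.

A test draws a standard Gaussian vector $g$ in $\bar w^\perp$ and puts $y=g+\rho\bar w/8$. It *raises an alarm* if $\mathrm{MEASURE}(y/\|y\|;n)\le0$. If at most $L/10$ tests raise an alarm, replace $(u,\rho)$ by $(\bar w,\rho/2)$ at the end of the epoch. Otherwise keep both.

### D.3 Proof of Theorem 6

The case $\theta=0$ is trivial. Multiplying all feedback by a positive constant leaves the actions unchanged. We may therefore assume $\|\theta\|=1$ and rescale at the end. The argument below does not use $\sigma_t\le1$. As in B.3, complete the last epoch with zero noise.

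Fix an epoch and condition on its history up to the selection of $\bar w$. Put $a=\langle\bar w,\theta\rangle$ and $b=\sqrt{1-a^2}$. A test raises an alarm exactly when
$$bX+\rho a/8+\|y\|\xi\le0,$$
where $bX=\langle g,\theta\rangle$, the variable $X$ is standard normal, and $\xi$ is the measurement error. Given $y$ and the past, $\xi$ is symmetric.

*Inaccurate candidates are rejected.* Suppose that $\|\bar w-\theta\|>\rho/2$. Then either $a\le0$ or $b^2\ge1-a>\rho^2/8$. In both cases,
$$\Pr\{bX+\rho a/8\le0\}\ge\Pr\{X\le-1/\sqrt8\}>1/3.$$
By the symmetry of $\xi$, each test raises an alarm with conditional probability at least $1/6$, whatever the variances are. By the Azuma–Hoeffding inequality, $\bar w$ is accepted with probability at most $e^{-cp}$.

*Progress.* Take $b_k$ from (12) with $\Gamma=d$, and put $b'_k=b_k+\sqrt{pdV_k}$. Suppose that at the start of the epoch $\|u-\theta\|\le\rho$ and
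$$n\ge K's\ell_s,\qquad2^k\rho^2\ge K'b'_k,\tag{18}$$
where $K'$ is a large absolute constant. Lemmas 3 and 8 again give (11), whose right side is now at most $C\rho^2/K'$. For $K'$ large enough, Markov's inequality gives $\|\bar w-\theta\|\le\rho/160$ with probability at least $1-e^{-p}$.

In that case $a\ge1/2$ and $b\le\rho/160$, so an alarm requires $\big|bX+\|y\|\xi\big|\ge\rho/16$. Let $U_l$ be the total variance during test $l$. By Lemma 7, the bound $\mathbb E\|y\|^2\le d$ and Chebyshev's inequality, this test raises an alarm with conditional probability at most
$$\frac{256}{\rho^2}\Big(b^2+\frac{9dU_l}{\rho^2n^2}\Big)\le\frac1{100}+\frac{2304\,dU_l}{\rho^4n^2}.$$
The average of these bounds over $l$ is at most $1/100+CpdV_k/(2^k\rho^2)^2$. By (18), this is at most $1/20$ for $K'$ large enough. By Azuma–Hoeffding, $\bar w$ is rejected with probability at most $e^{-cp}$.

*Summation.* There are at most $\log_2(2T)$ epochs. By the choice of $p$ and a union bound, with probability at least $1-\delta$ the inequality $\|u-\theta\|\le\rho$ holds throughout, and $\rho$ is halved in every epoch satisfying (18).

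On this event, let $A_k=2^k\rho_k^2$, where $\rho_k$ is the radius in epoch $k$. Once $2^k\ge Cps\ell_s$, either (18) holds and $A_{k+1}=A_k/2$, or $A_{k+1}\le2A_k\le2K'b'_k$. For the earlier epochs, use $A_k\le4\cdot2^k$. Applying (13) and Cauchy–Schwarz, with $\lambda=\sqrt{pdV/s}$ (or $\lambda=1$ if $V=0$),
$$\sum_kA_k\le C\Big(ps\ell_s+\sum_kb'_k\Big)\le C\left(ps\ell_s+\sqrt{psdV}+(s+\sqrt d)\sqrt{pV\ln(2T)}\right).$$
By (17), $\mathcal R_T\le2\kappa^{5/2}\sum_kA_k$. For a general norm $\|\theta\|$, replace $V$ by $V/\|\theta\|^2$ and multiply the bound by $\|\theta\|$. ∎
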